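# NEAR-OPTIMAL TRAINING AGAINST ADVERSARIALLY SELECTED DATA SUBSETS UNDER THE POLYAK-ŁOJASIEWICZ CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker who can perturb any $b$ of $n$ instances turns robust training into a min-max game between model parameters and data subsets. For non-convex losses with the Polyak-Łojasiewicz (PL) property, the known guarantee for this game is that of the ROGET algorithm. It does not certify a single model, its approximation ratio exceeds $e/(e-1)$, and its additive error stays constant as $n$ grows. We remove these three limitations by changing the attacked subset one instance at a time and retraining after each change. The resulting algorithm returns one model whose worst-case loss is within $(b/n)W+O(n^{-1/2})$ of the optimum. Here $W$ measures how strongly the attack on one instance depends on the other attacked instances. This gives a strictly smaller ratio than that of ROGET, with no upper bound on the weight of the clean loss. For pointwise attacks the error is $O(b/n^2)$. We also improve the guarantee for objectives that are a weakly submodular function minus a modular function. Exponential query lower bounds show that the term $(b/n)W$ and the rate $b/n^2$ are optimal.

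## 1 INTRODUCTION

Adversarial training (Madry et al., 2018) protects every instance and pays for this in clean accuracy. The paper *Robust Training through Adversarially Selected Data Subsets*, cited below as [R], instead minimizes the largest loss $F(\theta,S)$ over attacked subsets $S$ of size at most $b$. Its main result [R, Theorem 4] assumes that each $F(\cdot,S)$ is $L$-smooth and $\sigma$-PL. It states that the iterates of the ROGET algorithm satisfy

$$\max_{S}\min_t \mathbb E\,F(\theta_t,S)\le r_0\Big(OPT+\frac{2L^2h_{\max}}{\sigma}+\epsilon\Big),\qquad r_0=\Big[1-\frac{e^{-\gamma^*}+\delta}{\kappa}\Big]^{-1}.\tag{1}$$

Here $h_{\max}$ bounds the model output, $\delta>0$ is a sampling parameter, and $\gamma^*,\kappa\in(0,1]$ are recalled in Section 2.

This bound has three limitations. First, the iterate is chosen after the subset, so no single model is shown to be robust. Second, $r_0>e/(e-1)$, and the bound requires $\kappa>e^{-\gamma^*}+\delta$, which restricts the weight of the clean loss. Third, the additive term vanishes neither with more iterations nor with more data. An offset of constant order is available without any training: if $\|\nabla F\|\le\nabla_{\max}$, the PL inequality puts *every* $\theta$ within $\nabla_{\max}^2/\sigma$ of $OPT$.

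The difficulty is that maxima and averages of PL functions need not be PL. The averaging argument for convex losses (Adibi et al., 2022) therefore does not apply. Appendix A discusses related work.

### 1.1 OUR CONTRIBUTIONS

**A local characterization of the objective.** Around each subset we construct a modular model of $F$ whose weights are Lipschitz in $\theta$ (Theorem 1). Together with the PL condition, it shows that retraining undoes only $O(n^{-3/2})$ of the gain guaranteed for a one-instance move.

**A guarantee for one model.** Our algorithm returns a single $\widehat\theta$ (Theorem 2). In the notation of (1), it satisfies

$$\max_S F(\widehat\theta,S)\le\Big(1+\frac{1-\gamma^*}{\kappa\gamma^*}+\epsilon\Big)OPT+O(n^{-1/2})+\epsilon$$

(Corollary 3). The ratio is finite for every $\kappa>0$ and tends to $1$ as $\gamma^*\to1$. It is smaller than $r_0$ whenever (1) applies. Our hypotheses are among those used in the proof of (1), and we state two that are implicit there (Appendix B). The running time is polynomial, though larger than that of ROGET.

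**General weakly submodular objectives.** We also improve the ratio for a $\gamma$-weakly submodular function minus a modular function (Theorem 4). For monotone submodular objectives with small per-element influence, this extends the factor $1-1/e$ of Adibi et al. (2022) from convex to PL losses.

**Matching lower bounds.** Three features of these bounds cannot be improved with subexponentially many queries (Theorem 5). They are the rate $b/n^2$ for pointwise attacks, the coefficient of $(b/n)W$, and the factor $1-e^{-\gamma}$ when there is no modular part.

## 2 PROBLEM FORMULATION

**Instances and losses.** The training set is $\{(x_i,y_i)\}_{i\in D}$, with $n=|D|$ and budget $1\le b\le n$. A set $S\subseteq D$ is *feasible* if $|S|\le b$. We write $S+k$ and $S-j$ for insertion and deletion. Let $h_\theta$, $\theta\in\Theta$, be the model, $a_\phi$ the attack, $\ell\ge0$ the loss, $C$ the perturbation cost, and $\rho$ the weight of the clean loss. Put

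$$\ell_i(\theta,\phi)=\ell(h_\theta(a_\phi(x_i)),y_i),\qquad c_i(\theta)=\rho\,\ell(h_\theta(x_i),y_i),\qquad C_i(\phi)=C(a_\phi(x_i),x_i).$$

We regard a problem instance as given by these functions.

**The training problem.** For $S\neq\emptyset$, the attacker uses a specified maximizer $\phi_S=\phi_S(\theta)$ of $\sum_{i\in S}[\ell_i(\theta,\phi)-\mu C_i(\phi)]$. As in [R], the learner can compute it. Define

$$A(\theta,S)=\sum_{i\in S}\ell_i(\theta,\phi_S),\qquad F(\theta,S)=\frac1n\Big[A(\theta,S)+\sum_{j\notin S}c_j(\theta)\Big].\tag{2}$$

The worst-case loss of a model and the retrained loss of a subset are

$$P(\theta)=\max_{|S|\le b}F(\theta,S),\qquad \Psi(S)=\inf_{\theta\in\Theta}F(\theta,S).$$

The goal is to approach $OPT=\inf_\theta P(\theta)$. We compete with the stronger benchmark $V=\max_{|S|\le b}\Psi(S)\le OPT$.

**The constants in (1).** In [R], $F=G_\lambda-m_\lambda$, where $m_\lambda(\theta,S)=\frac1n\sum_{i\in S}[\lambda R(\theta)+c_i(\theta)]$ for a regularizer $R\ge0$. Set

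$$\Delta_0=2L_hL_xL_\phi\phi_{\max},\qquad \zeta_0=q\mu\beta L_\phi,$$

using the Lipschitz and stability constants of [R], which are listed in Appendix B. The hypotheses of [R, Theorem 2] provide $\ell^*>0$ with $\lambda R(\theta)+\ell_i(\theta,\phi)-2\zeta_0\ge\ell^*$ everywhere. The constants $\gamma^*$ and $\kappa$ satisfy

$$\gamma^*=\frac{\ell^*}{\ell^*+\Delta_0+3\zeta_0},\qquad m_\lambda\le(1-\kappa)G_\lambda .\tag{3}$$

The inequality comes from [R, Lemma 8] and is the only property of $\kappa$ that we need.

## 3 PROPOSED APPROACH

We first describe $F$ near a given subset. We then use this description to design the algorithm.

### 3.1 LOCAL MODULAR CHARACTERIZATION OF $F$

**Assumptions 1.** The following hold for all $\theta\in\Theta$, $i\in D$, and nonempty feasible $S,T$.

1. **Bounded coupling:** $|\ell_i(\theta,\phi_S)-\ell_i(\theta,\phi_T)|\le\Delta$.
2. **Stable costs:** $\mu|C_i(\phi_{S+k})-C_i(\phi_S)|\le\zeta/|S|$ for $k\notin S$.
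3. **Bounded per-instance gradients:** each summand in (2) is $B$-Lipschitz in $\theta$. The summands are $c_i(\theta)$ and, for $i\in S$, $\ell_i(\theta,\phi_S(\theta))$.

We put $W=\Delta+2\zeta$. In the setting of [R] we have $\Delta\le\Delta_0$ and $\zeta\le\zeta_0$. A *pointwise* attack perturbs each instance in a way that does not depend on $S$, so it has $W=0$.

Call two feasible sets *neighbors* if they are equal or differ by one insertion, one deletion, or one swap.

**Theorem 1.** *Under Assumptions 1, every feasible $S$ has $2B$-Lipschitz weights $w_i^S(\theta)$, $i\in D$, with $w_i^S=\ell_i(\theta,\phi_S)-c_i(\theta)$ for $i\in S$, such that*

$$M_S(\theta,T)=\frac1n\Big[\sum_{j\in D}c_j(\theta)+\sum_{i\in T}w_i^S(\theta)\Big]$$

*has the following properties.*

*(1) $F(\theta,S)=M_S(\theta,S)$, and $F(\theta,T)\le M_S(\theta,T)+b\Delta/n$ for every feasible $T$.*

*(2) For every neighbor $S'$ of $S$, $\;-2\zeta\le n\,[F(\theta,S')-M_S(\theta,S')]\le2\Delta+2\zeta$.*

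All results of this section are proved in Appendix C.

### 3.2 LOCAL SEARCH WITH RETRAINING

**Assumptions 2.** The set $\Theta$ is closed and convex, and the following hold for all feasible $S$ and $\theta\in\Theta$.

1. **Smoothness:** $F(\cdot,S)$ is $L$-smooth.
2. **PL condition:** $\|\nabla F(\theta,S)\|^2\ge\sigma[F(\theta,S)-\Psi(S)]$.
3. **Gradient steps stay in the domain:** $\theta-\nabla F(\theta,S)/L\in\Theta$.

**Development of the algorithm.** ROGET selects a whole new subset in each round, and the next training phase can undo a constant amount of the attacker's progress. We make one local move per round and measure progress by $\Psi$, which never exceeds $V$. If the current model is far from robust, some local move raises $\Psi$ substantially. This cannot happen in every round.

Let TRAIN$(S)$ return any $\theta$ with $F(\theta,S)\le\Psi(S)+\tau$. Gradient descent with step $1/L$ achieves this in $O((L/\sigma)\log(F_0/\tau))$ steps from an initial loss $F_0$. We use two rules for proposing candidates at a pair $(\theta,S)$.

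- **ADD** proposes the feasible sets among $S$ and $S+k$, for $k\notin S$.
- **SWAP** proposes the same sets. If $S\ne\emptyset$, it also proposes $S-j$ and all $S-j+k$, where $j\in S$ minimizes $\ell_j(\theta,\phi_S)-c_j(\theta)$.

---

**Algorithm 1** Local search with retraining

**Require:** a candidate rule, number of rounds $N$, horizon $h>0$, accuracy $\tau$.

1. $S_0\leftarrow\emptyset$, $\;\theta_0\leftarrow$ TRAIN$(\emptyset)$, $\;v_0\leftarrow F(\theta_0,S_0)$.
2. **for** $t=0,\dots,N-1$ **do**
   - Compute $\theta'=$ TRAIN$(S')$ for each candidate $S'$ at $(\theta_t,S_t)$.
   - Let $(\theta_{t+1},S_{t+1})$ be the pair with the largest $F(\theta',S')$, and let $v_{t+1}$ be that value.
3. **return** $\widehat\theta=\theta_t$ for the index $t<N$ minimizing $v_t+h(v_{t+1}-v_t)$.

---

**Approximation guarantees.** Throughout, $\epsilon\in(0,1]$ and $\tau=\epsilon/(2b+2)$.

**Theorem 2 (main result).** *Under Assumptions 1 and 2, run Algorithm 1 with SWAP, $h=b$ and $N=\lceil b\ln(1+1/\epsilon)\rceil$. It makes $O(nN)$ calls to TRAIN, and*

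$$\max_{|S|\le b}F(\widehat\theta,S)\le(1+\epsilon)V+\frac bn\Big(\sqrt W+\frac{9B}{\sqrt{\sigma n}}\Big)^2+\epsilon .\tag{4}$$

*In particular, for pointwise attacks, $P(\widehat\theta)\le(1+\epsilon)OPT+81\,bB^2/(\sigma n^2)+\epsilon$.*

The algorithm does not need to know $W$, $B$, $\gamma^*$ or $\kappa$. To compare with (1), we put (4) in multiplicative form.

**Corollary 3.** *Suppose also that $\Delta\le\Delta_0$, $\zeta\le\zeta_0$, and that $\ell^*,\gamma^*,\kappa$ are as in Section 2. Put $r_1=1+\frac{1-\gamma^*}{\kappa\gamma^*}$. Then*

$$P(\widehat\theta)\le(r_1+\epsilon)\,OPT+\frac bn\Big(18B\sqrt{\frac W{\sigma n}}+\frac{81B^2}{\sigma n}\Big)+\epsilon .$$

*Moreover, $r_1<r_0$ whenever $\kappa>e^{-\gamma^*}+\delta$.*

For example, $\gamma^*=0.9$ and $\kappa=0.5$ give $r_1<1.23$, while $r_0>5.3$.

The analysis in [R] is also intended for objectives not of the form (2). To state our result for that setting, write $G(k\,|\,S)=G(S+k)-G(S)$. A monotone $G$ is *$\gamma$-weakly submodular*, for $\gamma\in(0,1]$, if $\sum_{k\in T\setminus S}G(k\,|\,S)\ge\gamma[G(T)-G(S)]$ for all $S\subseteq T$.

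**Theorem 4.** *Let $F=G-m$ satisfy Assumptions 2. For each $\theta$, let $G(\theta,\cdot)$ be nonnegative, monotone and $\gamma$-weakly submodular, and let $m(\theta,S)=\sum_{i\in S}m_i(\theta)$ with $m_i\ge0$. Suppose that $m\le(1-\kappa)G$ on feasible sets, where $1-\gamma<\kappa\le1$. Suppose also that each $F(\cdot,S+k)-F(\cdot,S)$ is $\Lambda$-Lipschitz. Then Algorithm 1 with ADD, $N=b$ and $h=b\kappa/\gamma$ gives*

$$\alpha\,P(\widehat\theta)\le V+\frac{5b\Lambda^2}{\sigma}+\epsilon,\qquad \alpha=\alpha(\gamma,\kappa)=\frac{\gamma+\kappa-1}{\gamma}\big(1-e^{-\gamma/\kappa}\big).$$

*Moreover, $\alpha\ge1-e^{-\gamma}/\kappa$, with strict inequality if $\kappa<1$.*

The proof of Theorem 4 uses only the candidate with the largest $F(\theta_t,\cdot)$, so $b+1$ calls to TRAIN suffice there. If $\Lambda=O(1/n)$, the offset is $O(b/n^2)$.

## 4 LOWER BOUNDS

We allow randomized algorithms with unlimited computation. A query $(\theta,S)$, for any $S\subseteq D$, returns $F(\theta,S)$ and its derivatives in $\theta$. For objectives of the form (2), it also returns $\phi_S(\theta)$ and the individual summands with their derivatives. The algorithm may also query all $\ell_i,c_i,C_i$ and their $\theta$-derivatives at any $(\theta,\phi)$.

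**Theorem 5.** *Each statement below holds for some distribution over instances satisfying Assumptions 2.*

*(1) Let $B,\sigma>0$, $b\le n/2$ and $p\ge1$. The instances have dimension $n+p$, satisfy Assumptions 1 with $W=0$, and have $L=\sigma$ and $OPT=0$. With probability at least $1-(Q+1)e^{-3p/8}$, an algorithm making $Q$ queries has*

$$P(\widehat\theta)\ge\frac{bB^2}{4\sigma n^2}.$$

*For (2) and (3), fix $\gamma\in(0,1]$, an integer $1/\eta\ge5$, and an integer $M\ge6/(\gamma\eta)$. Let $n=Mb$, with $b\to\infty$ through multiples of $1/\eta$. The dimension, $L$ and $\sigma$ do not depend on $n$. The conclusions hold with probability at least $1-\eta-o(1)$ for every algorithm making $e^{o(n)}$ queries.*

*(2) Fix $\Delta>0$. The instances satisfy Assumptions 1 with this $\Delta$, with $\zeta=0$, and with $B$ independent of $n$. The output has $P(\widehat\theta)\ge OPT+(1-4\eta)(b/n)W$.*

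*(3) The instances satisfy the hypotheses of Theorem 4 with $m=0$, $\kappa=1$ and $b\Lambda^2/\sigma\to0$. For large $n$ they have $OPT\le1-e^{-\gamma}+2\eta$, but the output has $P(\widehat\theta)\ge1-2\eta$.*

Appendix D contains the proof. Part (1) matches Theorem 2 for pointwise attacks up to an absolute constant. Since $OPT=0$ there, no multiplicative slack removes this error. Part (2) matches the leading term of (4), including its coefficient. Part (3) matches $\alpha(\gamma,1)=1-e^{-\gamma}$.

## 5 CONCLUSION

Retraining after each local move yields a global worst-case guarantee for one model under the PL condition. Under Assumptions 1 and 2, the leading error term is optimal, and so is the rate for pointwise attacks. We have not shown that the cross term in (4) is necessary, or that $\alpha(\gamma,\kappa)$ is optimal for $\kappa<1$. It is also open whether the leading term can be reduced when the stability constant $\beta$ of [R] is bounded independently of $n$.

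## REFERENCES

[R] *Robust training through adversarially selected data subsets.* Manuscript.

A. Adibi, A. Mokhtari, H. Hassani. Minimax optimization: The case of convex-submodular. AISTATS, 2022.

O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

Z. Charles, D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. ICML, 2018.

A. Das, D. Kempe. Submodular meets spectral. ICML, 2011.

Y. Fan, S. Lyu, Y. Ying, B.-G. Hu. Learning with average top-k loss. NeurIPS, 2017.

A. A. Farzin, Y.-M. Pun, P. Braun, T. Summers, I. Shames. Solving the offline and online min-max problem of non-smooth submodular-concave functions: A zeroth-order approach. arXiv:2601.21243, 2026.

C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. ICML, 2019.

W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

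D. S. Kalogerias. Noisy linear convergence of stochastic gradient descent for CV@R statistical learning under Polyak-Łojasiewicz conditions. arXiv:2012.07785, 2020.

H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. ECML PKDD, 2016.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC, 2008.

L. Mualem, E. R. Elenberg, M. Feldman, A. Karbasi. Submodular minimax optimization: Finding effective sets. AISTATS, 2024.

G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming, 1978.

Y.-M. Pun, F. Farokhi, I. Shames. Distributionally time-varying online stochastic optimization under Polyak-Łojasiewicz condition with application in conditional value-at-risk statistical learning. arXiv:2309.09411, 2023.

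# APPENDIX

## A RELATED WORK

**Min-max problems with a set variable.** The closest results are (1) and those of Adibi et al. (2022). The latter obtain the factor $1-1/e$ for convex, monotone submodular objectives and prove that improving it is NP-hard. They also show that approximate saddle points are hard to find in general. Our comparison with $V$ is consistent with this, because our additive error depends on the influence of a single element. Mualem et al. (2024) consider two set players. Farzin et al. (2026) consider submodular-concave games, in which the set player minimizes.

**Worst-fraction losses.** For pointwise attacks, $P$ is closely related to the average top-$k$ loss (Fan et al., 2017) and to conditional value-at-risk. Kalogerias (2020) analyzes the latter under a set-restricted PL inequality, and Pun et al. (2023) treat time-varying distributions. The non-convex result of Kalogerias assumes an atomless loss distribution and a condition on the iterates, so it does not cover a finite training set.

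**Techniques.** We build on the following earlier ideas.

- Inequality (5) adapts the proof of [R, Theorem 2].
- The recursion in Lemma 9 is the greedy recursion of Nemhauser et al. (1978). Das and Kempe (2011) extended it to weak submodularity, and Harshaw et al. (2019) to modular costs.
- Lemma 7 is the known implication from PL to quadratic growth (Karimi et al., 2016).
- Lemma 8 is a stability argument in the style of Bousquet and Elisseeff (2002) and Charles and Papailiopoulos (2018).
- The hidden-set functions in Theorem 5(2) and 5(3) follow those of Mirrokni et al. (2008) and Harshaw et al. (2019), respectively.

The step we add is to use progress in $\Psi$ as a certificate for the worst-case loss of the current model.

## B EXPLANATION OF THE ASSUMPTIONS

**Coupling and stability.** In [R, Assumptions 1], the loss is $L_h$-Lipschitz in the model output, the model is $L_x$-Lipschitz in its input, and the attack is $L_\phi$-Lipschitz in $\phi$, with $\|\phi\|\le\phi_{\max}$. Hence $\ell_i(\theta,\cdot)$ varies by at most $\Delta_0$. It is also assumed there that $C$ is a metric with $C(x,x')\le q\|x-x'\|$, and that $\|\phi_{S+k}-\phi_S\|\le\beta/|S|$. These give Assumption 1(2) with $\zeta=\zeta_0$.

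**Per-instance gradients.** The stochastic gradient of ROGET is the gradient of a random summand of (2). Its boundedness is not listed in [R, Assumptions 2]. It is, however, assumed in [R, Lemma 10] and used in inequalities (113) and (127) of the proof of (1).

A bound on $\nabla F$ alone would not suffice for Theorem 2. Take $B=\sqrt n$, $\sigma=1$ and $b=n/2$ in Appendix D.1. For large $J$, all summands lie in $[0,1/2]$, and $\|\nabla F\|\le1$, $L=1$ and $W=0$. Yet the error is at least $1/8$.

One could instead read the gradient bound of [R] with $\phi$ held fixed. Proposition 6 shows that (1) can be improved under that reading too.

**The PL condition and the domain.** We use the standard squared form of the PL inequality, as does [R, Eq. (114)]. ROGET never projects, while its analysis applies the hypotheses on $\Theta$ at every iterate. Assumption 2(3) makes this convention explicit. It is automatic when $\Theta$ is the whole space.

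## C PROOFS OF THE RESULTS IN SECTION 3

The proofs use Lemmas 7–9 of Appendix E.

### C.1 LOCAL CHARACTERIZATION: THEOREM 1

*Proof.* We suppress $\theta$. Let $S,S'$ be nonempty neighbors. Optimality of $\phi_{S'}$ gives

$$A(S')\ge\sum_{i\in S'}\ell_i(\phi_S)-\mu\sum_{i\in S'}|C_i(\phi_{S'})-C_i(\phi_S)|\ge\sum_{i\in S'}\ell_i(\phi_S)-2\zeta .\tag{5}$$

The second step uses Assumption 1(2). For an insertion, the cost term is at most $\zeta(|S|+1)/|S|\le2\zeta$. For a deletion, it is at most $\zeta$. For a swap $S'=S-j+k$, comparing both attacks with $\phi_{S+k}$ bounds it by $2\zeta$.

**The weights.** Let $\bar\ell_i=\max\{\ell_i(\phi_T):T\ni i,\ |T|\le b\}$. It is a maximum of $B$-Lipschitz functions of $\theta$, so it is $B$-Lipschitz. Define

$$u_i=\ell_i(\phi_S)\ \ (i\in S),\qquad u_i=\bar\ell_i-\Delta\ \ (i\notin S),\qquad w_i^S=u_i-c_i .$$

These weights are $2B$-Lipschitz, and $n[F(T)-M_S(T)]=A(T)-\sum_{i\in T}u_i$. By Assumption 1(1), every $i$ satisfies

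$$\bar\ell_i\le u_i+\Delta,\qquad\text{and}\qquad u_i\le\ell_i(\phi_S)\ \text{ if }S\neq\emptyset.\tag{6}$$

**Part (1).** Equality at $T=S$ holds by definition. For feasible $T$, we have $A(T)\le\sum_{i\in T}\bar\ell_i\le\sum_{i\in T}u_i+b\Delta$.

**Part (2).** If $S'=\emptyset$, the quantity to be bounded is $0$. If $S=\emptyset$ and $S'=\{k\}$, it is $\ell_k(\phi_{\{k\}})-\bar\ell_k+\Delta\in[0,\Delta]$.

Otherwise both sets are nonempty, and the lower bound follows from (5) and (6). For the upper bound, let $k$ be the inserted element and $j$ the deleted one, omitting the terms of any element that is absent. Since $A(S)=\sum_{i\in S}u_i$, inequality (5) with $S$ and $S'$ exchanged gives

$$\begin{aligned}A(S')-\sum_{i\in S'}u_i&=A(S')-A(S)-u_k+u_j\\&\le[\ell_k(\phi_{S'})-u_k]+[u_j-\ell_j(\phi_{S'})]+2\zeta\le2\Delta+2\zeta.\qquad\square\end{aligned}$$

### C.2 APPROXIMATION GUARANTEES: THEOREM 2 AND COROLLARY 3

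*Proof of Theorem 2.* By construction, $0\le v_t\le\Psi(S_t)+\tau\le V+\tau$. Also, $v_{t+1}\ge\Psi(S')$ for every candidate $S'$ of round $t$.

Fix $t<N$, and write $S=S_t$ and $w_i=w_i^S(\theta_t)$. Let $S'$ be the candidate maximizing $M_S(\theta_t,\cdot)$, and put $g=M_S(\theta_t,S')-M_S(\theta_t,S)\ge0$.

**A large worst-case loss gives a good move.** Let $T$ be feasible. Pair as many elements $k\in T\setminus S$ as possible with distinct elements $i\in S\setminus T$. This writes $n[M_S(\theta_t,T)-M_S(\theta_t,S)]$ as a sum of at most $b$ terms of the forms $w_k-w_i$, $-w_i$ and $w_k$.

The element $j$ used by SWAP minimizes $w_i$ over $S$. Terms of the first two forms are therefore at most $ng$. A term of the third form occurs only if $|S|<|T|\le b$. In that case $S+k$ is a candidate, so this term is also at most $ng$. Theorem 1(1) now gives

$$P(\theta_t)\le v_t+bg+b\Delta/n.\tag{7}$$

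**The gain survives retraining.** Apply Lemma 8 at $\theta_t$ with $u=M_S(\cdot,S')-M_S(\cdot,S)-2\zeta/n$. By Theorem 1, we may take $\Lambda=4B/n$ and $\omega=2W/n$. Hence

$$v_{t+1}\ge\Psi(S')\ge v_t+g-\frac{2\zeta}n-\frac{80B^2}{\sigma n^2}-\frac{8B}{n}\sqrt{\frac{2W}{\sigma n}}-2\tau.\tag{8}$$

Eliminate $g$ from (7) and (8). Since $8\sqrt2\le18$ and $80\le81$,

$$P(\theta_t)\le v_t+b(v_{t+1}-v_t)+\frac bn\Big(\sqrt W+\frac{9B}{\sqrt{\sigma n}}\Big)^2+2b\tau .$$

**The returned iterate.** By Lemma 9, the returned index satisfies

$$v_t+b(v_{t+1}-v_t)\le\frac{V+\tau}{1-e^{-N/b}}\le(1+\epsilon)(V+\tau).$$

Finally, $(1+\epsilon)\tau+2b\tau\le\epsilon$, which proves (4). Each round has at most $2n+2$ candidates. $\square$

*Proof of Corollary 3.* Write $\gamma=\gamma^*$. For $|S|=b$ and every $\theta$, (3) gives $F(\theta,S)\ge\kappa G_\lambda(\theta,S)\ge\kappa b\ell^*/n$. Thus $V\ge\kappa b\ell^*/n$. Also, $W\le\Delta_0+3\zeta_0=\ell^*(1-\gamma)/\gamma$. Therefore

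$$\frac bnW\le\frac{1-\gamma}{\kappa\gamma}\,V.$$

Expanding the square in (4) proves the bound.

The inequality $(1-\gamma)e^\gamma<1$ is equivalent to $(1-\gamma)/\gamma<e^{-\gamma}/(1-e^{-\gamma})$. If $\kappa>e^{-\gamma}+\delta$, it follows that

$$r_1-1<\frac{e^{-\gamma}}{\kappa(1-e^{-\gamma})}\le\frac{e^{-\gamma}}{\kappa-e^{-\gamma}}\le r_0-1.\qquad\square$$

### C.3 WEAKLY SUBMODULAR OBJECTIVES: THEOREM 4

*Proof.* Put $c=1-\kappa$. Fix $t<b$ and let $S=S_t$, so that $|S|<b$. For $k\notin S$, let $u_k=F(\cdot,S+k)-F(\cdot,S)$, and put $g=\max\{0,\max_ku_k(\theta_t)\}$.

Let $T$ attain $P(\theta_t)$, and evaluate all functions at $\theta_t$. Weak submodularity and monotonicity give

$$bg\ge\sum_{k\in T\setminus S}u_k\ge\gamma[G(T)-G(S)]-m(T).\tag{9}$$

We have $G(T)=P(\theta_t)+m(T)$, $\;m(T)\le(c/\kappa)P(\theta_t)$, and $G(S)\le v_t/\kappa$. Substituting in (9) gives $bg\ge[(\gamma-c)P(\theta_t)-\gamma v_t]/\kappa$, that is,

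$$\frac{\gamma-c}{\gamma}P(\theta_t)\le v_t+hg.$$

Apply Lemma 8 with $\omega=0$ to the candidate attaining $g$, taking $S'=S$ and $u=0$ if $g=0$. This gives $g\le v_{t+1}-v_t+E$, where $E=5\Lambda^2/\sigma+2\tau$. By Lemma 9,

$$\frac{\gamma-c}\gamma P(\widehat\theta)\le\frac{V+\tau}{1-e^{-b/h}}+hE.$$

Multiply by $1-e^{-b/h}$, which is at most $b/h$. We obtain $\alpha P(\widehat\theta)\le V+\tau+bE$, which implies the stated bound.

**Comparison of the factors.** Let $\psi(x)=(1-e^{-x})/x=\int_0^1e^{-xs}ds$. This function is convex. Since $e^{-xs}$ decreases in $s$, it also satisfies $-\psi'(x)\le\psi(x)/2$. Hence

$$\psi(\gamma/\kappa)\ge\psi(\gamma)\Big(1-\frac{\gamma c}{2\kappa}\Big).$$

Using $0<(\gamma-c)/\kappa\le\gamma$, we get

$$\kappa\alpha=(\gamma-c)\,\psi(\gamma/\kappa)\ge1-e^{-\gamma}-c\,\psi(\gamma)(1+\gamma^2/2).$$

The inequality $\tanh(\gamma/2)<\gamma/2$ rearranges to $\psi(\gamma)(1+\gamma/2)<1$. Since $\gamma^2\le\gamma$, we conclude that $\kappa\alpha\ge\kappa-e^{-\gamma}$, strictly if $c>0$. $\square$

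**Proposition 6 (gradient bound with the attack held fixed).** *Assume [R, Assumptions 1] and our Assumptions 2, with $\ell^*,\gamma^*,\kappa$ as in Section 2 and $\gamma^*+\kappa>1$. Suppose that $c_i$ and $\ell_i(\cdot,\phi)$ are $B$-Lipschitz for each fixed $\phi$. Put $W_0=\Delta_0+3\zeta_0$. Then Algorithm 1 with ADD, $N=b$ and $h=b\kappa/\gamma^*$ gives*

$$\alpha(\gamma^*,\kappa)P(\widehat\theta)\le V+\frac bn\Big(4B\sqrt{\frac{W_0}{\sigma n}}+\frac{20B^2}{\sigma n}\Big)+\epsilon.$$

*Proof.* Let $u_k=[\inf_\phi\ell_k(\cdot,\phi)-c_k-2\zeta_0]/n$, which is $(2B/n)$-Lipschitz. Under the present assumptions, (5) holds for sets of every size. Its insertion case, and its deletion case with cost term $\zeta_0$, give

$$0\le F(\cdot,S+k)-F(\cdot,S)-u_k\le W_0/n .$$

For $S=\emptyset$ this is immediate.

Put $y_k=u_k+m_\lambda(\cdot,\{k\})\ge\ell^*/n$. Then $0<y_k\le G_\lambda(k\,|\,S)\le y_k/\gamma^*$ for all $S\not\ni k$. Telescoping gives $\sum_{k\in T\setminus S}y_k\ge\gamma^*[G_\lambda(T)-G_\lambda(S)]$, so (9) holds for these $u_k$. The proof of Theorem 4 now applies, with Lemma 8 used for $\Lambda=2B/n$ and $\omega=W_0/n$. $\square$

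## D PROOF OF THE LOWER BOUNDS: THEOREM 5

In each part we fix the algorithm's random bits and run it on a *null instance* that does not depend on the hidden data. Its queries and its output are then independent of the hidden data. The run on the true instance is identical unless one of these queries receives a different answer.

### D.1 THE ERROR FOR POINTWISE ATTACKS

Let $s=\sqrt2B/(\sigma n)$, and let $J$ be large. Write $\theta=(x,z)$ and take $\Theta=[0,s]^n\times\{z\in\mathbb R^p:\|z\|\le2J\}$. Draw $v$ uniformly from $\{\pm J/\sqrt p\}^p$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ with $\chi_0(0)=0$ and $\chi_0=1$ on $[1/4,\infty)$. Put $\chi(z)=\chi_0(\|z-v\|^2/J^2)$. There is a single available attack, so $W=0$. Define

$$c_i=\frac{\sigma n}4x_i^2,\qquad\ell_i=\frac{\sigma n}4\big(x_i-s\chi(z)\big)^2,\qquad\text{so that}\qquad F=\frac\sigma4\|x-s\chi(z)\mathbf 1_S\|^2 .$$

All these losses vanish at $(0,v)$, so $OPT=0$. The identity $\|\nabla_xF\|^2=\sigma F$ gives the PL condition.

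The first two derivatives of $\chi$ tend to zero uniformly as $J\to\infty$. For large $J$ we therefore have the following.

- The Hessian of $F$ has norm at most $\sigma$, since its $x$-block is $(\sigma/2)I$ and the other blocks tend to zero.
- We have $s\|\nabla\chi\|\le1$, so each summand has gradient norm at most $(\sigma n/2)s\sqrt2=B$.
- A gradient step of size $1/\sigma$ moves $x$ to the midpoint of $x$ and $s\chi\mathbf 1_S$. It moves $z$ by at most $J/2$, and only when $\|z\|\le3J/2$. The step therefore stays in $\Theta$.

If $\chi(z)=1$, averaging over uniformly random sets of size $b$ gives

$$P(\theta)\ge\frac\sigma4\,s^2\,b\Big(1-\frac bn\Big)\ge\frac{bB^2}{4\sigma n^2}.$$

The null instance has $\chi\equiv1$. It agrees with the true instance near any point with $\|z-v\|>J/2$. For fixed $z$, the event $\|z-v\|\le J/2$ implies $z\ne0$ and $\langle z,v\rangle\ge\frac{\sqrt3}2J\|z\|$. By Hoeffding's inequality, its probability is at most $e^{-3p/8}$. A union bound over the $Q$ queries and the output proves part (1). $\square$

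### D.2 A COMMON CONSTRUCTION FOR PARTS (2) AND (3)

Put $K=\eta^{-2}$, $\xi=\eta/K$ and $r=\eta b$. Let $w(t)=\sqrt{\xi^2+t^2}-\xi$. For $t\ge0$,

$$\max\{0,t-\xi\}\le w(t)\le t,\qquad0\le w'(t)\le\min\{1,t/\xi\},\qquad0\le w''(t)\le1/\xi.$$

Let $\Theta$ be the probability simplex in $\mathbb R^K$, regarded as a subset of its affine hull. Independently and uniformly, draw $g\in[K]$ and a set $S^*\subseteq D$ of size $b$. Below we choose $a>0$ and set functions $f_0,f$ with values in $[0,H]$, where only $f$ depends on $S^*$. Define

$$F(\theta,S)=a\|\theta\|^2+w(\theta_g)f_0(S)+\sum_{l\ne g}w(\theta_l)f(S).\tag{10}$$

This function is $2a$-strongly convex, so it is PL with $\sigma=4a$. It is $L$-smooth with $L=2a+H/\xi$. Its gradient in the affine hull is the vector of partial derivatives minus their mean. Since $0\le\partial_lF\le L\theta_l$, a step of size $1/L$ keeps every coordinate nonnegative. Thus Assumptions 2 hold.

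Evaluating (10) at the $g$-th vertex of $\Theta$, and at $S=S^*$, gives

$$OPT\le a+\max_{|S|\le b}f_0(S),\qquad P(\theta)\ge(1-\theta_g-\eta)f(S^*).\tag{11}$$

The null instance has $f=f_0$ and does not depend on $(g,S^*)$. By Markov's inequality, the output on it has $\widehat\theta_g>\eta$ with probability at most $1/(\eta K)=\eta$. Suppose that each fixed query distinguishes the two instances with probability $e^{-\Omega(n)}$. Then, with probability at least $1-\eta-o(1)$,

$$P(\widehat\theta)\ge(1-2\eta)f(S^*).\tag{12}$$

To verify this supposition we use the Chernoff bound for sampling without replacement (Hoeffding, 1963): if $X=|S\cap S^*|$ and $z\ge2\,\mathbb EX=2|S|/M$, then $\Pr[X\ge z]\le e^{-z/6}$.

### D.3 THE COEFFICIENT OF $W$

An attack is a tuple $\phi=(\phi_1,\dots,\phi_K)$ with $\phi_l\in2^D\cup\{\bot\}$. All attacks have the same cost, so $\zeta=0$. Put $z_i^l(\bot)=\eta$. For $T\subseteq D$, put $z_i^l(T)=\mathbf 1[i\in T]$ if $|T|\le r$, or if $T=S^*$ and $l\ne g$. Otherwise put $z_i^l(T)=0$. With $a=\eta\Delta/M$, define

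$$c_i=a\|\theta\|^2,\qquad\ell_i=a\|\theta\|^2+\Delta\sum_lw(\theta_l)\,z_i^l(\phi_l).$$

Let the $l$-th coordinate of $\phi_S$ maximize $\sum_{i\in S}z_i^l$. Break ties by a fixed order that puts sets of size greater than $r$ last. This choice is optimal for every $\theta$ and does not depend on $\theta$. Since $\sum_lw(\theta_l)\le1$, Assumptions 1 hold with $W=\Delta$ and $B=2a+\Delta\sqrt K$.

The objective has the form (10), with $H=\Delta$ and

$$f_0(S)=\frac\Delta n\max\{\eta|S|,\min(r,|S|)\},\qquad f(S)=\max\Big\{f_0(S),\frac\Delta n|S\cap S^*|\Big\}.$$

The null instance omits the special treatment of $S^*$. A query $(\theta,S)$ is answered differently only if $|S\cap S^*|>\max\{\eta|S|,r\}$. Since $M\ge2/\eta$, this has probability at most $e^{-r/6}$. A query $(\theta,\phi)$ is answered differently only if some $\phi_l=S^*$, which has probability at most $K/\binom nb\le K2^{-b}$.

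Thus (11) and (12) give $OPT\le2\eta\Delta b/n$ and $P(\widehat\theta)\ge(1-2\eta)\Delta b/n$. This proves part (2). $\square$

### D.4 THE FACTOR $1-e^{-\gamma}$

Put $k=b-r$. For integers $t\ge0$, define

$$\pi(t)=(1-\gamma/k)^t\ \ (t\le b),\qquad \pi(t)=\pi(b)\big(1-\gamma(t-b)/k\big)_+\ \ (t\ge b).$$

The differences $d(t)=\pi(t)-\pi(t+1)$ equal $\gamma\pi(t)/k$ for $t<b$, and $\min\{\pi(t),\gamma\pi(b)/k\}$ for $t\ge b$. They are therefore nonincreasing, and $\gamma\pi(t)/k\le d(t)\le1/k$.

For a set $S$, let $x=(|S\cap S^*|-r)_+$ and $t=|S|-x$. Define

$$f(S)=1-\pi(t)(1-x/k),\qquad f_0(S)=1-\pi(|S|).$$

The function $f_0$ is monotone and submodular. Adding an element to $S$ increases exactly one of $t$ and $x$ by one. Each marginal gain of $f$ is thus $d(t)(1-x/k)$ or $\pi(t)/k$, and lies in $[0,1/k]$.

**Weak submodularity of $f$.** Suppose that passing from $S$ to $T\supseteq S$ increases $t$ by $i$ and $x$ by $j$. Then

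$$f(T)-f(S)=[\pi(t)-\pi(t+i)](1-x/k)+\pi(t+i)\frac jk\le i\,d(t)(1-x/k)+j\,\frac{\pi(t)}k .$$

If $|S\cap S^*|\ge r$, the right side equals the sum of the marginal gains at $S$ of the elements of $T\setminus S$. Otherwise $x=0$, and all $i+j$ marginal gains equal $d(t)\ge\gamma\pi(t)/k$. In both cases their sum is at least $\gamma[f(T)-f(S)]$.

Use these functions in (10), with $a=\eta$ and $H=1$. Nonnegative combinations preserve monotonicity and $\gamma$-weak submodularity. Theorem 4 therefore applies with $m=0$ and $\Lambda=\sqrt K/k$, and $b\Lambda^2/\sigma\to0$.

**Indistinguishability.** If $|S|\ge3b/\gamma$, then $t\ge b+k/\gamma$, so $f(S)=f_0(S)=1$. For smaller $S$, the two functions differ only if $|S\cap S^*|>r$. Since $2|S|/M\le r$, this has probability at most $e^{-r/6}$.

As $f(S^*)=1$, inequality (12) gives $P(\widehat\theta)\ge1-2\eta$. By (11),

$$OPT\le\eta+1-\pi(b)\longrightarrow\eta+1-e^{-\gamma/(1-\eta)}<1-e^{-\gamma}+2\eta.$$

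This proves part (3). $\square$

## E AUXILIARY LEMMAS

**Lemma 7 (quadratic growth).** *Under Assumptions 2, for every feasible $S$ and $\theta\in\Theta$, some minimizer $\theta'$ of $F(\cdot,S)$ satisfies $\frac\sigma4\|\theta-\theta'\|^2\le F(\theta,S)-\Psi(S)$.*

*Proof.* Run gradient descent on $F(\cdot,S)$ from $\theta^{0}=\theta$ with step $\nu\le1/L$. The iterates stay in $\Theta$ by convexity and Assumption 2(3). Let $e_s=F(\theta^s,S)-\Psi(S)$, and stop if $e_s=0$. Smoothness gives

$$e_s-e_{s+1}\ge\nu(1-L\nu/2)\|\nabla F(\theta^s,S)\|^2.$$

By the PL inequality, $e_s\to0$ and

$$\sqrt{e_s}-\sqrt{e_{s+1}}\ge\frac{e_s-e_{s+1}}{2\sqrt{e_s}}\ge\Big(1-\frac{L\nu}2\Big)\frac{\sqrt\sigma}2\|\theta^{s+1}-\theta^s\|.$$

Summing over $s$ shows that the iterates converge to a minimizer within distance $2\sqrt{e_0/\sigma}/(1-L\nu/2)$ of $\theta$. The set of minimizers is closed, so it has a point $\theta'$ nearest to $\theta$. Letting $\nu\to0$ proves the bound for this point. $\square$

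**Lemma 8 (effect of retraining).** *Let Assumptions 2 hold, and let $S,S'$ be feasible. Suppose that $F(\cdot,S')-F(\cdot,S)=u+\varrho$ on $\Theta$, where $u$ is $\Lambda$-Lipschitz and $0\le\varrho\le\omega$. If $F(\theta,S)\le\Psi(S)+\tau$, then*

$$\Psi(S')\ge F(\theta,S)+u(\theta)-\frac{5\Lambda^2}\sigma-2\Lambda\sqrt{\frac\omega\sigma}-2\tau .$$

*Proof.* Let $\theta'$ be the minimizer of $F(\cdot,S')$ given by Lemma 7, and put $d=\|\theta-\theta'\|$. Since $F(\theta',S)\ge F(\theta,S)-\tau$,

$$\frac\sigma4d^2\le F(\theta,S')-F(\theta',S')\le\tau+\Lambda d+\omega .$$

Thus $d\le4\Lambda/\sigma+2\sqrt{(\tau+\omega)/\sigma}$. Using $2\Lambda\sqrt{\tau/\sigma}\le\Lambda^2/\sigma+\tau$, we get

$$\Lambda d\le\frac{5\Lambda^2}\sigma+2\Lambda\sqrt{\frac\omega\sigma}+\tau.$$

The claim now follows from

$$\Psi(S')=F(\theta',S)+u(\theta')+\varrho(\theta')\ge F(\theta,S)-\tau+u(\theta)-\Lambda d.\qquad\square$$

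**Lemma 9 (choice of the iterate).** *Let $N\ge1$, $h>0$ and $v_0,\dots,v_N\in[0,\bar v]$. Then*

$$U:=\min_{t<N}\,[v_t+h(v_{t+1}-v_t)]\le\frac{\bar v}{1-e^{-N/h}}.$$

*Proof.* If $h\le1$, then $U\le(1-h)v_0+hv_1\le\bar v$. The case $U\le0$ is trivial. Otherwise, the definition of $U$ gives $U-v_{t+1}\le(1-1/h)(U-v_t)$ for all $t<N$. Hence

$$U-\bar v\le U-v_N\le(1-1/h)^N(U-v_0)\le e^{-N/h}U.\qquad\square$$
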